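# MuSaMP: Near-Optimal Signal Recovery for Every Profile of Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound for CoSaMP is governed by a quantity called the *unrecoverable energy* of the signal. This article asks how much of a given signal is really beyond recovery when the sampling matrix and the decoder may both be designed for its sorted magnitudes. The answer is an explicit sequence that describes the $k$th largest error for every $k$. It can be polynomially smaller than the unrecoverable energy, and than the error of every decoder for Gaussian or Fourier samples. A single sampling matrix and a nearly linear-time algorithm, called MuSaMP, attain this sequence for all magnitude profiles. With a polylogarithmic surplus of samples, they come within a constant factor of every custom design in every symmetric norm.

## 1. WHAT IS UNRECOVERABLE?

A device that takes fewer samples than a signal has coordinates must lose something. Compressive sampling arranges for the loss to fall on the small coordinates. But the small coordinates also disturb the samples, and together they may conceal coordinates much larger than themselves.

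Needell and Tropp [15] measure this loss by the *unrecoverable energy*, whose leading term is proportional to the sum of all the small magnitudes. Their algorithm, CoSaMP, reduces the error to this level, which is optimal for signals that decay like a power law. They also list, among the tests of a recovery method, whether its error bound is optimal for each individual signal. Is the unrecoverable energy of every signal actually unrecoverable?

The question needs a benchmark, because a method built for one signal could simply print that signal. We tell the designer how large the entries may be, but not their locations or signs. The designer chooses a matrix and a decoder, and is charged for the worst signal that fits the description. Sparse signals and compressible signals are two special cases of this game.

We solve the game for every description, up to constants in the error and logarithms in the number of samples. The unrecoverable energy turns out to be one of several scale-dependent quantities. A coordinate can be concealed only when the rest of the signal is large enough at *every* relevant scale. Dense random matrices exploit only the coarsest scale. To exploit them all, we sample each dyadic block of the signal, run CoSaMP on each block, and reconcile the answers. We call this method Multiscale Sampling Matching Pursuit (MuSaMP).

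Section 2 sets up the problem and states the main results. Section 3 describes the algorithm, and Section 4 reviews earlier work. The proofs are in Section 5.

## 2. THE MATHEMATICS OF UNRECOVERABILITY

### 2.1. Notation

For $x\in\mathbb C^N$, let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the sorted magnitudes of the entries, extended by zeros. We write $x|_I$ for the restriction to a set $I$, and

$$\|x\|_{p,M}=\Big(\sum_{k\le M}x_{(k)}^p\Big)^{1/p},\qquad T_h(x)=\sum_{k>h}x_{(k)}.$$

A norm is *symmetric* if it depends only on the sorted magnitudes. Such a norm is monotone in those magnitudes. The letters $C$ and $c$ denote positive absolute constants that may change between appearances.

We fix a power of two $s\le N/4$ and put

$$R=\lceil N/s\rceil,\qquad \mathcal D=\{1,2,4,\dots,s\}.$$

### 2.2. Envelopes and the unrecoverable profile

An *envelope* is a sequence $b_1\ge\dots\ge b_N\ge0$, extended by zeros. A signal $x$ *lies under* $b$ if $x_{(k)}\le b_k$ for all $k$. The $p$-compressible signals of magnitude one are those under $b_k=k^{-1/p}$. To study an individual signal, we take $b_k=x_{(k)}$.

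For $j\in\mathcal D$, define the *window energy*

$$\nu_j=\frac1{\sqrt j}\sum_{j<i\le jR}b_i .$$

When $b_k=x_{(k)}$, the last of these numbers is $\nu_s=T_s(x)/\sqrt s$, the $\ell_1$ term in the unrecoverable energy. We define the *unrecoverable profile* of $b$ to be the envelope

$$\omega_k=\min\Big\{b_k,\ \min_{j\in\mathcal D}\frac{\nu_j}{\sqrt{\min(j,k)}}\Big\}.\tag{1}$$

### 2.3. Modeling the sampling operation

The restricted isometry constant $\delta_r(A)$ is the least $\delta$ with $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for all $r$-sparse $x$. We use CoSaMP only through the following result [15, Theorem A].

**FACT 1 (CoSaMP).** *There are absolute constants $c_0>0$ and $C_0>1$ with this property. If $\delta_{4h}(A)\le c_0$, then CoSaMP with sparsity $2h$ and precision $\eta$ maps $Ax+e$ to a vector $y$ with*

$$\|x-y\|_2\le C_0\max\big\{\eta,\ T_h(x)/\sqrt h+\|e\|_2\big\}.$$

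*Its cost is that of $O(\log(2+\|x\|_2/\eta))$ multiplications by $A$ or $A^*$.*

Pad the signal with zeros to length $sR$. For each $h\in\mathcal D$, cut the coordinates into consecutive *blocks* of length $hR$, and call $h$ the *weight* of these blocks. The blocks form a binary tree. The leaves have weight 1, and the root has weight $s$.

For each $h$, choose a matrix $\Phi_h$ with $hR$ columns and $\delta_{4h}(\Phi_h)\le c_0$. The *multiscale matrix* $\Phi$ records $\Phi_h(x|_I)$ for every $h$ and every block $I$ of weight $h$.

A normalized random sign matrix with $O(h\log R)$ rows can serve as $\Phi_h$ [1]. In that case, $\Phi$ has $O(s\log R\log 2s)$ rows. Subsampled Fourier matrices [19] give $s\log^{O(1)}N$ rows and a fast multiply. The matrix $\Phi$ does not depend on the envelope.

### 2.4. Signal reconstruction via MuSaMP

We consider four questions.

1. What error is unavoidable under a given envelope?
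2. Can one matrix serve all envelopes and all error measures?
3. Do the customary random matrices already do so?
4. How many extra samples does this universality cost?

**THEOREM A (MuSaMP).** *Let $\Phi$ be a multiscale matrix, and let $x$ lie under $b$. Suppose that $u=\Phi x+e$, where $\|e\|_2\le\varepsilon$ and $\varepsilon>0$. Given $u$, $b$, and $\varepsilon$, MuSaMP returns a vector $a$ with*

$$(x-a)_{(k)}\le C\Big(\omega_{\lceil k/4\rceil}+\frac{\varepsilon}{\sqrt k}\Big)\qquad\text{for }k=1,\dots,N.$$

**THEOREM B (UNRECOVERABILITY).** *Suppose that $s\ge Cm\log^3N$. For every $\Psi\in\mathbb C^{m\times N}$ and every envelope $b$, there is a real vector $w$ with $\Psi w=0$ and*

$$w_{(k)}\le\omega_k\le3\,w_{(\lceil k/8\rceil)}\qquad\text{for }k=1,\dots,N.$$

These theorems answer the questions as follows.

**1. The unavoidable error.** The signals $\pm w$ lie under $b$ and have the same samples. In any symmetric norm, every decoder for $\Psi$ therefore errs by at least $\|w\|\ge\|\omega\|/24$ on one of them. This also applies to deterministic adaptive sampling: let $\Psi$ list the measurements taken when every answer is zero.

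From noiseless samples, the error bound for MuSaMP tends to at most $C\|\omega\|$ as $\varepsilon\to0$. One output achieves this in all symmetric norms, and $O(m\log^5N)$ samples suffice.

**2. Universality.** The multiscale matrix inherits every guarantee that depends monotonically on the sorted magnitudes.

**COROLLARY 1 (UNIVERSALITY).** *Let $s\ge Cm\log^3N$, and fix a symmetric norm. Let $f:\mathbb C^N\to[0,\infty]$ be a nondecreasing function of the sorted magnitudes. Suppose some matrix with $m$ rows has a decoder whose error on each $x$ is at most $f(x)$. Then $\Phi$ has a decoder whose error on each $x$ is at most $Cf(x)$.*

We make no claim about the running time of this more general decoder.

**3. Dense matrices.** The gain is already polynomial for a compressible signal with a small perturbation in every coordinate.

**PROPOSITION 1 (NOISE FLOOR).** *Fix $p\in(0,1)$, let $N\to\infty$, and set*

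$$n=\lfloor\sqrt N\rfloor,\qquad \lambda=C\sqrt{n\log N}/N,\qquad b_k=k^{-1/p}+\lambda .$$

*With probability tending to one, every decoder for a Gaussian or subsampled Fourier matrix with $n$ rows has $\ell_2$ error at least $1/2$ on some signal under $b$. There is a multiscale matrix with at most $n$ rows for which*

$$\|\omega\|_2\le n^{-(2-p)/4}\log^{O(1)}N,\qquad\text{although}\quad\nu_s\ge1.$$

**4. The price.** If we care only about the largest error under one envelope, a single scale suffices. Let $j$ minimize $\nu_j$. Each block of weight $j$ has $T_j(x|_I)\le\sqrt j\,\nu_j$. Thus Fact 1, or the zero estimate, gives $\ell_\infty$ error $O(\omega_1)$ from $O(s\log R)$ samples. Serving all envelopes can cost more.

**PROPOSITION 2 (COST OF UNIVERSALITY).** *Suppose that a matrix with $n\le N/2$ rows has, for each envelope $b$, a decoder with $\ell_\infty$ error at most $A\omega_1$ on all signals under $b$. Then $n\ge s\log_2(2s)/(96A^2)$.*

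So a constant-factor surplus is impossible in general, for instance when $R\approx\log^2N$. We do not determine the exact power of the logarithm.

## 3. THE MuSaMP ALGORITHM

### 3.1. Description of algorithm

A small block gives an accurate estimate where the signal is quiet, but it fails where the signal is crowded. The algorithm trusts small blocks until a larger block contradicts them. It has three steps.

1. **Local Pursuit.** Run CoSaMP on every block.
2. **Stitching.** For each $j\in\mathcal D$, merge the local estimates from the leaves to the root.
3. **Fusion.** For each dyadic rank $k$, select the estimate with the best bound on its $k$th largest error. Combine the selections one coordinate at a time.

The procedure $\mathrm{Stitch}(\tau)$ gives each block $I$ of weight $h$ the tolerance

$$r_I=4C_0\tau\sqrt h .$$

Let $y^I$ be the CoSaMP estimate on $I$. At a leaf, set $\hat y^I=y^I$. At any other block, let $v$ be the concatenation of the vectors $\hat y$ at its two children, and set

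$$\hat y^I=\begin{cases}v&\text{if }\|v-y^I\|_2\le3r_I,\\ y^I&\text{otherwise.}\end{cases}$$

The procedure returns the vector at the root, with the padding removed.

**Algorithm 1: MuSaMP Recovery Algorithm**

> **Input:** Multiscale matrix $\Phi$, samples $u$, envelope $b$, noise bound $\varepsilon$
>
> **for** each block $I$, of weight $h$:
>
> - $y^I\leftarrow$ CoSaMP on the samples of $I$, with sparsity $2h$ and precision $\varepsilon/\sqrt s$
>
> **for** each $j\in\mathcal D$:
>
> - $\hat y^{\,j}\leftarrow\mathrm{Stitch}\big((\nu_j+\varepsilon)/\sqrt j\big)$
>
> $a\leftarrow0$
>
> **for** each power of two $k\le N$, in decreasing order:
>
> - list the pair $(0,b_k)$ and the pairs $\big(\hat y^{\,j},\,40C_0(\nu_j+\varepsilon)/\sqrt k\big)$ for $j\in\mathcal D$ with $j\ge k$
> - $(a^k,\gamma_k)\leftarrow$ a listed pair whose second member is least
> - move each $a_i$ to the nearest point of the disc with center $a^k_i$ and radius $\gamma_k$
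>
> **Output:** $a$

**REMARK 1.** Some information about the envelope is necessary. Let $P$ be the orthogonal projector onto the row space of a matrix with $n$ rows. Some standard basis vector $\mathbf e_i$ has $\|P\mathbf e_i\|_2^2\le n/N$. The signals $\mathbf e_i$ and $P\mathbf e_i$ have the same samples. The first has $\omega=0$, and the second has $\|\omega\|_2\le\sqrt{n/N}$. When $n\ll N$, no single output suits both.

### 3.2. Implementation

Suppose each $\Phi_h$ and its adjoint can be applied in time $O(hR\log N)$, as in the Fourier case. One CoSaMP iteration on all blocks of a given weight then costs $O(N\log N)$, and there are $O(\log N)$ weights. Each call to Stitch costs $O(N\log N)$, as does fusion. Adding these costs gives the following result.

**THEOREM 1 (RESOURCE REQUIREMENTS).** *With these fast multiplies, MuSaMP runs in time $O\big(N\log^2N\cdot\log(2+N\|b\|_2/\varepsilon)\big)$ and uses working storage $O(N\log N)$.*

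### 3.3. Windowed error bound

The analysis rests on the following estimate. For $j=s$, it involves the familiar $\ell_1$ tail. For smaller $j$, it controls the $j$ largest errors while ignoring all entries of rank beyond $jR$.

**THEOREM 2 (WINDOWED ERROR).** *Let $x$ lie under $b$, let $\|e\|_2\le\varepsilon$, and suppose CoSaMP is run with precision $0<\eta\le\varepsilon/\sqrt s$. If $j\in\mathcal D$ and $\tau\ge(\nu_j+\varepsilon)/\sqrt j$, then*

$$\|x-\mathrm{Stitch}(\tau)\|_{2,j}\le40C_0\tau\sqrt j .$$

**REMARK 2.** The envelope is needed only to choose among the stitched estimates. Take $b_k=x_{(k)}$ and $\varepsilon=\|e\|_2+\eta\sqrt s$, both unknown. Following Lepski [13], try $\tau=\eta,2\eta,4\eta,\dots$ until a crude upper bound on $(\nu_j+\varepsilon)/\sqrt j$ is passed. Select the least $\tau$ such that

$$\|\mathrm{Stitch}(\tau)-\mathrm{Stitch}(\tau')\|_{2,j}\le80C_0\tau'\sqrt j$$

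for every larger $\tau'$ tried. By Theorem 2, the first value at or above $(\nu_j+\varepsilon)/\sqrt j$ passes this test. Hence the selected estimate has error at most $240C_0(\nu_j+\varepsilon)$ in $\|\cdot\|_{2,j}$.

Including zero, we obtain a list of $2+\log_2s$ vectors. For each $k$, one of them has $k$th largest error $O(\omega_k+\varepsilon)$, where $\omega$ is the profile of the signal itself.

## 4. RELATED WORK

**Optimality of compressive sampling.** The classical lower bounds concern particular classes. The widths of the $\ell_1$ ball were determined through the work of Kashin [12] and Garnaev and Gluskin [9]. Foucart, Pajor, Rauhut, and Ullrich [7] treat $\ell_p$ and weak-$\ell_p$ balls with $p<1$, and Candès and Tao [1] show that one random matrix serves these classes simultaneously. Cohen, Dahmen, and DeVore [2] study which bounds in terms of an $\ell_p$ tail can hold for all signals. These results have sharper logarithms than ours in the cases they cover, but they do not give the optimal error under a general envelope.

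**General signal classes.** For random matrices, the error over a convex class is bounded through its Gaussian width [17]. Random information can be far from optimal for ellipsoids [11]. Proposition 1 exhibits a polynomial gap for a class that favors no coordinate. Widths have also been estimated for symmetric spaces under concavity assumptions [5] and for intersections of balls [20]. Edmunds and Netrusov [6] give a general formula for entropy numbers in symmetric spaces, and Neykov [16] studies estimation over symmetric norm balls.

Results about convex classes cannot answer our question. For example, the convex hull of the $p$-compressible signals contains the $\ell_1$ ball, whose width is polynomially larger. Much of the proof of Theorem B is devoted to keeping the null vector under the envelope itself.

**Techniques.** Sampling separate blocks appears in imaging [8]. Dyadic hierarchies and multiple hashing scales appear in sketching [4, 10]. Our stitching analysis is a stopping-time argument of Calderón–Zygmund type. The lower bound uses a reweighting lemma of Cohen, Lee, Musco, Musco, Peng, and Sidford [3], and a rounding step modeled on Maurey's empirical method [18].

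**Table 1. Comparison with the CoSaMP guarantee**

| | CoSaMP | MuSaMP |
|---|---|---|
| Matrix | One restricted isometry | One per scale |
| Samples (sign matrices) | $O(s\log R)$ | $O(s\log R\log2s)$ |
| Prior information | Sparsity level | Envelope and noise bound |
| Error described | $\ell_2$ norm | Every rank |
| Near-optimal for every envelope | No | Yes |

## 5. PROOF OF RESULTS

### 5.1. The stitching invariant

Write $\tau_j=\nu_j/\sqrt j$. These numbers decrease with $j$, because

$$\tau_{2j}=\frac1j\sum_{j<i\le jR}\frac{b_{2i-1}+b_{2i}}2\le\tau_j.\tag{2}$$

Assume the hypotheses of Theorem 2. Call a block $I$ *good* if $\|y^I-x|_I\|_2\le r_I$, and *bad* otherwise.

**LEMMA 1 (BAD BLOCKS).** *The root is good. Every family of disjoint bad blocks has total weight at most $3j$.*

*Proof.* Let $e^I$ be the noise in the samples of a block $I$ of weight $h$. Call the block *crowded* if $T_h(x|_I)>3\tau h$, and *noisy* if $\|e^I\|_2>\tau\sqrt h$. Since $\eta\le\tau$, Fact 1 shows that every bad block is crowded or noisy. The root is neither, since $T_s(x)\le s\tau_s\le s\tau$ and $\|e\|_2\le\tau\sqrt j$.

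The noisy blocks have total weight at most $\|e\|_2^2/\tau^2\le j$.

A crowded block satisfies

$$\sum_{i\in I}\min(|x_i|,3\tau)>3\tau h .$$

This is clear if more than $h$ of its entries exceed $3\tau$. Otherwise, the sum is at least $T_h(x|_I)$.

Suppose disjoint crowded blocks have total weight $H\ge2j$. They cover $HR$ coordinates, so $\sum_{i\le HR}\min(b_i,3\tau)>3\tau H$. The summands decrease, and therefore

$$\sum_{i\le2jR}\min(b_i,3\tau)>6\tau j .$$

The first $j$ terms contribute at most $3\tau j$. The next $j(R-1)$ terms contribute at most $\tau j$. Each of the last $jR$ terms is consequently at most $\tau/(R-1)$, so they contribute at most $2\tau j$. This is a contradiction. □

Put $r=4C_0\tau$. For a vector $v$ on a block $I$, define its *excess*

$$X(v)=\sum_{\text{leaves }L\subset I}\big(\|v|_L-x|_L\|_2^2-r^2\big)_+ .$$

The excess is additive under concatenation, and

$$\|v-x|_I\|_2^2-r_I^2\le X(v)\le\|v-x|_I\|_2^2.\tag{3}$$

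**LEMMA 2 (STITCHING).** *If $I$ is good, then $X(\hat y^I)\le32\sum_Br_B^2$, where $B$ ranges over the maximal bad blocks inside $I$.*

*Proof.* We use induction on the weight. A good leaf has excess zero.

For any good block, the stitching rule ensures $\|\hat y^I-x|_I\|_2\le4r_I$. If a child $B$ is bad, this gives $X(\hat y^I)\le16r_I^2=32r_B^2$.

If both children are good, the concatenation $v$ satisfies the claim by induction. If the algorithm replaces $v$, then $\|v-x|_I\|_2>2r_I$. In that case, (3) gives $X(y^I)\le r_I^2\le X(v)$, so the claim persists. □

*Proof of Theorem 2.* By Lemmas 1 and 2, the excess at the root is at most $96jr^2$. The $j$ largest errors lie in at most $j$ leaves. Their squares therefore sum to at most $97jr^2\le(40C_0\tau)^2j$. □

### 5.2. Fusion

**LEMMA 3 (FUSION).** *For each power of two $k\le N$, we have $(x-a)_{(2k-1)}\le2\gamma_k$.*

*Proof.* By Theorem 2 and the envelope condition, at most $k-1$ coordinates satisfy $|x_i-a^k_i|>\gamma_k$. Hence, for all but at most $2k-2$ indices $i$, the value $x_i$ lies in the discs of all the ranks $k,k/2,\dots,1$.

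For such an index, $|x_i-a_i|\le2\gamma_k$ after step $k$. The later steps project onto convex sets that contain $x_i$, so they cannot increase this distance. □

*Proof of Theorem A.* Let $k$ be a power of two. If $k\le s$, then (2) shows that the terms with $j<k$ can be dropped from (1). If $k\ge2s$, then $\tau_j\ge\tau_s\ge b_{2s}\ge b_k$, so $\omega_k=b_k$. In both cases,

$$\gamma_k\le40C_0\big(\omega_k+\varepsilon/\sqrt k\big).$$

Given a rank $i$, choose the power of two $k$ with $2k-1\le i\le4k-2$. Then $k\ge\lceil i/4\rceil$, and Lemma 3 finishes the proof. □

### 5.3. Null vectors with a prescribed profile

For an envelope $z$, write $Z(M)=z_1+\dots+z_M$. The property that lets $z$ occur in every null space is a reverse Hölder inequality:

$$\sqrt M\,\|z\|_{2,M}\le K\,Z(M)\qquad\text{for }M=1,\dots,N.\tag{4}$$

**LEMMA 4 (REVERSE HÖLDER).** *The envelope $z=\omega$ satisfies (4) with $K^2=2R(1+\log N)$.*

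*Proof.* It suffices to show that

$$Z(M)\ge\omega_k\sqrt{kM/(2R)}\qquad\text{for }k\le M,$$

and then to sum the resulting bounds on $\omega_k^2$. If $M\le2Rk$, this follows from $Z(M)\ge k\omega_k$.

Otherwise, let $j$ be the largest power of two with $jR\le M$. Then $j\in\mathcal D$ and $j>M/(2R)>k$. We show that $Z(M)\ge\sqrt{jk}\,\omega_k$.

If $\omega_i=b_i$ throughout the window $j<i\le jR$, then

$$Z(M)\ge\sqrt j\,\nu_j\ge\sqrt{jk}\,\omega_k .$$

If not, some $i$ in the window has $\omega_i=\nu_{j'}/\sqrt{\min(j',i)}$ for some $j'\in\mathcal D$. Since $i>k$,

$$\omega_k\le\frac{\nu_{j'}}{\sqrt{\min(j',k)}}\le\omega_i\sqrt{i/k}.$$

Thus $Z(M)\ge i\omega_i\ge\sqrt{ik}\,\omega_k\ge\sqrt{jk}\,\omega_k$. □

**THEOREM 3 (PRESCRIBED PROFILE).** *Let $N\ge2$, and let $z$ satisfy (4) with $K^2\ge\log N$. Let $\Psi$ be a real $d\times N$ matrix, where $d\ge1$ and $K^2d\log^2N\le cN$. Then $\Psi$ has a real null vector $w$ with $w_{(k)}\le z_k\le3w_{(\lceil k/8\rceil)}$ for all $k$.*

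Theorem B follows by stacking the real and imaginary parts of its matrix, so that $d=2m$, and using Lemma 4 with $R\le2N/s$.

To prove Theorem 3, we may assume $z\ne0$, so that $K\ge1$. We start from a vector with roughly the desired profile and cancel its samples by successive small corrections. The first ingredient is [3, Lemma 1], applied to $\Psi^{\mathsf T}$.

**FACT 2 (REWEIGHTING).** *For each $\rho>0$, there is a diagonal matrix $D$, with diagonal entries in $[0,1]$ and at most $d/\rho$ of them different from 1, such that the orthogonal projector $P$ onto the row space of $\Psi D$ has $P_{ii}\le\rho$ for all $i$.*

Take $\rho=2d/N$. At least half of the diagonal entries of $D$ equal 1, and $Pv=0$ implies $\Psi Dv=0$. Define

$$\|v\|_z=\max_M\frac{\|v\|_{1,M}}{Z(M)},\qquad \kappa=\sqrt{2\rho\log2N}.$$

**LEMMA 5 (RANDOM SIGNS).** *Let $\xi y$ be obtained from $y\in\mathbb R^N$ by attaching independent uniform signs. Then*

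$$\mathbb E\|P(\xi y)\|_z\le\kappa\max_M\frac{\sqrt M\,\|y\|_{2,M}}{Z(M)}.$$

*Proof.* Coordinate $l$ of $P(\xi y)$ is a Rademacher sum with variance $\sigma_l^2=\sum_iP_{li}^2y_i^2$. The standard subgaussian maximal inequality gives

$$\mathbb E\max_{l:\sigma_l>0}|P(\xi y)_l|/\sigma_l\le\sqrt{2\log2N}.$$

Hence $\mathbb E\|P(\xi y)\|_z\le\sqrt{2\log2N}\,\|\sigma\|_z$.

For a set $S$ of $M$ indices, we have $\sum_{l\in S}\sigma_l^2=\sum_iq_iy_i^2$ with $q_i=\sum_{l\in S}P_{li}^2$. Since $P$ is an orthogonal projector, $q_i\le\rho$ and $\sum_iq_i\le\rho M$. Therefore $\|\sigma\|_{2,M}^2\le\rho\|y\|_{2,M}^2$. The result follows from $\|\sigma\|_{1,M}\le\sqrt M\|\sigma\|_{2,M}$. □

A bound in $\|\cdot\|_z$ controls only partial sums of the sorted magnitudes. To get under the envelope, we round each entry to $\pm z_\ell$ for a random *label* $\ell\in\{1,\dots,N,\infty\}$, where $z_\infty=0$. Small labels must be rare.

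**LEMMA 6 (COUNTING).** *Suppose labels are drawn in rounds. Conditionally on the past, the labels in round $t$ are independent, and for each $k$ the expected number of them that are at most $k$ is at most $p_tk$. Here the $p_t$ are constants with sum $p$. Let $n_k$ count all labels that are at most $k$, and put $\Lambda=\max_kn_k/k$. Then*

$$\mathbb P(\Lambda\ge\theta)\le6p/\theta\qquad\text{for }\theta>0 .$$

*Proof.* Conditioning on successive rounds gives $\mathbb E\,\mathrm e^{\alpha n_k}\le\exp((\mathrm e^\alpha-1)pk)$ for $\alpha\ge0$. Hence $\mathbb P(n_k\ge q)\le(\mathrm epk/q)^q$.

If $\Lambda\ge\theta$, then some integer $q=n_k\ge1$ has $k\le q/\theta$, and so $n_{\lfloor q/\theta\rfloor}\ge q$. This event has probability at most $\sum_{q\ge1}(\mathrm ep/\theta)^q$. The sum is at most $6p/\theta$ when $\mathrm ep/\theta\le1/2$. Otherwise, the claim is trivial. □

**LEMMA 7 (ROUNDING).** *Let $v\in\mathbb R^N$ satisfy $\|v\|_z\le p$, where $0<p\le1$. There are independent labels $\ell_i$, with an expected number at most $pk$ of them at most $k$, such that the vector $y_i=\operatorname{sgn}(v_i)z_{\ell_i}$ satisfies*

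$$\mathbb E\|P(v-y)\|_z\le2\kappa\,(1+5K\sqrt p).$$

*Proof.* The vector $|v|/p$ is weakly submajorized by $z$. Thus $|v|=pQz$ for a nonnegative matrix $Q$ whose row and column sums are at most one [14, Theorem 2.C.4]. Set $\mathbb P(\ell_i=l)=pQ_{il}$, and put the remaining probability on $\infty$. The expected counts are as claimed, and $\mathbb Ey=v$.

Define $\Lambda$ for these labels as in Lemma 6. Summation by parts gives

$$\|y\|_{2,M}^2\le\sum_{i:\ell_i\le M}z_{\ell_i}^2+Mz_M^2\le\Lambda\|z\|_{2,M}^2+Mz_M^2 .$$

By (4) and the inequality $Mz_M\le Z(M)$, it follows that $\sqrt M\|y\|_{2,M}/Z(M)\le K\sqrt\Lambda+1$. Lemma 6 gives

$$\mathbb E\sqrt\Lambda\le\int_0^\infty\min(1,6p/t^2)\,dt\le5\sqrt p .$$

By symmetrization, $\mathbb E\|P(v-y)\|_z\le2\,\mathbb E\|P(\xi y)\|_z$. Apply Lemma 5 conditionally on $y$. □

*Proof of Theorem 3.*

**Initial vector.** Choose $\lceil N/4\rceil$ coordinates where $D_{ii}=1$. Let $g$ take the values $\pm z_1,\pm z_5,\pm z_9,\dots$ there, with independent uniform signs, and let it vanish elsewhere. Put $v^0=Pg$ and $\beta=\kappa K$. Lemma 5 and (4) give $\mathbb E\|v^0\|_z\le\beta$.

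**Successive corrections.** Let $J=\lceil\log_2N\rceil$, and set

$$p_0=10^{-3},\qquad p_1=\dots=p_J=10^{-3}/J .$$

For $t=0,\dots,J$, put $\mu_t=\|v^t\|_z/p_t$. Let $y^t$ be the rounding of $v^t/\mu_t$ from Lemma 7 with parameter $p_t$. If $\mu_t=0$, take all labels infinite. Set $v^{t+1}=P(v^t-\mu_ty^t)$. Then

$$P\Big(g-\sum_{t\le J}\mu_ty^t\Big)=v^{J+1},$$

and Lemma 7 gives

$$\mathbb E\|v^{t+1}\|_z\le2\kappa\Big(\frac1{p_t}+\frac{5K}{\sqrt{p_t}}\Big)\mathbb E\|v^t\|_z .$$

The factor is at most $C\beta$ for $t=0$. It is at most $C\beta\sqrt J$ for $t\ge1$, since $J\le3\log N\le3K^2$. Our hypothesis gives $\beta^2J\le24c$, so the latter factor is at most $1/2$ when $c$ is small.

Therefore $\mathbb E\|v^t\|_z\le C\beta^22^{-t}$ for $1\le t\le J+1$. The quantity

$$\mu=\sum_{t\le J}\mu_t+2N\|v^{J+1}\|_z$$

has expectation at most $C(\beta+\beta^2J)$, which is at most $1/4$ when $c$ is small. Thus $\mu\le1/2$ with probability at least $1/2$. Lemma 6, applied to all rounds together, gives $\Lambda<1/16$ with probability greater than $4/5$. Fix an outcome with both properties.

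**Final correction.** Among the solutions $\zeta$ of $P\zeta=v^{J+1}$, choose one of least $\ell_1$ norm that is a basic solution of this linear program. It has at most $d$ nonzero entries. Since $v^{J+1}$ is itself a solution,

$$\|\zeta\|_1\le\|v^{J+1}\|_z\,Z(N).$$

For small $c$, we have $16d\le N$, and (4) yields

$$Z(16d)\le4\sqrt d\,\|z\|_2\le4K\sqrt{d/N}\,Z(N)\le Z(N)/2 .$$

Hence $Z(N)\le2Nz_{16d}$, and so $\|\zeta\|_\infty\le2N\|v^{J+1}\|_z\,z_{16d}$.

Put $q=\zeta+\sum_t\mu_ty^t$. Then $P(g-q)=0$. Since $Dg=g$, the vector

$$w=\tfrac23(g-Dq)$$

satisfies $\Psi w=0$.

**The profile.** Fix $k$. Call a coordinate *exceptional* if it received a label below $k$ in some round, or if $k>16d$ and it lies in the support of $\zeta$. Each kind accounts for at most $(k-1)/16$ coordinates. At every other coordinate,

$$|(Dq)_i|\le\mu z_k\le z_k/2 .$$

At most $(k+2)/4$ entries of $g$ exceed $z_k$ in magnitude. Since $(k+2)/4+(k-1)/8<k$, we obtain $w_{(k)}\le z_k$.

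At least $k/4$ entries of $g$ have magnitude at least $z_k$. More than $k/8$ of them are not exceptional, and these satisfy $|w_i|\ge z_k/3$. Thus $w_{(\lceil k/8\rceil)}\ge z_k/3$. □

### 5.4. Consequences

*Proof of Corollary 1.* Let $\Psi$ be the matrix with $m$ rows. Suppose $\Phi x=\Phi x'$, and take $b_k=(x-x')_{(k)}$. Both signals $\pm(x-x')$ lie under $b$ and have zero samples. Theorem A, with $\varepsilon\to0$, gives $\|x-x'\|\le C\|\omega\|$. Theorem B then supplies $w\in\ker\Psi$ under $b$ with $\|x-x'\|\le C\|w\|$.

For some permutation $\pi$, we have $|w_i|\le|x_{\pi(i)}|+|x'_{\pi(i)}|$. We can therefore write $w=w'-w''$ with $w'_{(k)}\le x_{(k)}$ and $w''_{(k)}\le x'_{(k)}$. Since $\Psi w'=\Psi w''$, the assumed decoder forces $\|w\|\le f(w')+f(w'')$. Hence

$$\|x-x'\|\le C\big(f(x)+f(x')\big).$$

Given the samples, choose consistent signals on which $f$ tends to its infimum. If the infimum is finite, the last display shows that they form a bounded sequence. Any limit point lies within $2Cf(x)$ of every consistent $x$. If the infimum is infinite, any output will do. □

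*Proof of Proposition 1.* Let $P$ be the orthogonal projector onto the row space of the dense matrix. With probability tending to one, $P_{11}\le2n/N$ and $|P_{i1}|\le\lambda$ for all $i>1$. In the Fourier case, this is Hoeffding's inequality for a sum of $n$ roots of unity divided by $N$. In the Gaussian case, $P_{11}$ concentrates near $n/N$, and the rest of the column has a uniformly random direction and length at most $\sqrt{P_{11}}$. The null vectors $\pm(\mathbf e_1-P\mathbf e_1)$ thus lie under $b$ and have norm at least $1/2$.

For the multiscale matrix, take $s$ of order $n/\log^2N$. Then $\nu_s\ge(N-s)\lambda/\sqrt s\ge1$. Choose $j\in\mathcal D$ of order $n^{p/2}$. With a constant $C_p$ depending only on $p$,

$$\nu_j\le\sqrt j\,\big(C_pj^{-1/p}+R\lambda\big)\le n^{-(2-p)/4}\log^{O(1)}N .$$

Using $\omega_k\le\nu_j/\sqrt k$ for $k\le j$ and $\omega_k\le b_k$ for $k>j$, we find

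$$\|\omega\|_2^2\le(1+\log N)\nu_j^2+C_pj^{1-2/p}+2N\lambda^2 .$$

Each term is at most $n^{-(2-p)/2}\log^{O(1)}N$. □

*Proof of Proposition 2.* Let $P$ be the orthogonal projector onto the row space, and choose $i$ with $P_{ii}\le n/N$. Let $b$ list the sorted magnitudes of the null vector $w=\mathbf e_i-P\mathbf e_i$. Then $b_1\ge1/2$ and $\sum_{k\ge2}b_k^2\le n/N$. The signals $\pm w$ force $1/2\le A\omega_1\le A\nu_j$ for every $j\in\mathcal D$.

Put $M_{-1}=1$ and $M_l=2^lR$ for $l\ge0$. Let $\alpha_l$ be the $\ell_2$ norm of $b$ on the ranks $M_{l-1}<k\le M_l$. The Cauchy–Schwarz inequality gives

$$\nu_{2^l}\le\sqrt R\sum_{0\le l'\le l}2^{-(l-l')/2}\alpha_{l'} .$$

Young's convolution inequality now yields

$$\frac{\log_2(2s)}{4A^2}\le\sum_{j\in\mathcal D}\nu_j^2\le12R\,\frac nN\le\frac{24n}s .\qquad\square$$
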